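# Linear-time algorithms for the partial inverse min–max spanning tree problem under the bottleneck Hamming and Chebyshev distances

Claude

*Autonomous unpublished manuscript*

**Abstract** The partial inverse min–max spanning tree problem (PIMMST) asks for a cheapest change of the edge weights of a connected graph after which a given forest lies in a min–max spanning tree. For $n$ vertices and $m$ edges, the best previous running times are $O(m\log m)$ under the weighted bottleneck Hamming distance and $O(mn\log(mn))$ under the Chebyshev distance. We solve both problems deterministically in $O(m)$ time, which is optimal. We first give a direct algorithm for the Hamming distance. We then prove the same bound whenever the objective is a maximum of unimodal, lower semicontinuous edge costs, provided that three elementary operations on one or two edges take constant time. This covers all such costs with a bounded number of linear pieces. Both algorithms allow capacity constraints, forbidden edges, and a prescribed interval for the value of the optimal tree.

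**Keywords** Partial inverse problem · Min–max spanning tree · Bottleneck Hamming distance · Chebyshev distance · Linear-time algorithm

## 1 Introduction

An instance of a *partial inverse problem* consists of a weighted combinatorial optimization problem and a part of a feasible solution. The task is to adjust the weights, at least cost, so that some optimal solution contains this part. The problem is *capacitated* if each weight must stay in a given interval. The cost is usually of sum type, such as the Manhattan distance, or of bottleneck type, such as the Chebyshev distance or the bottleneck Hamming distance.

These problems can be much harder than the underlying ones. For example, the partial inverse minimum cut problem is strongly NP-hard under the Manhattan distance (Gassner 2010). Grüne et al. (2026) prove general hardness results in a model with both required and forbidden elements.

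Our underlying problem is to find a spanning tree whose heaviest edge is as light as possible. Camerini (1978) solved it in $O(m)$ time. For its partial inverse version, PIMMST, polynomial algorithms were given by Tayyebi and Sepasian (2020) under the Manhattan distance and by Dong, Li and Kong (2026) under the weighted sum Hamming distance.

The closest work to ours is that of Dong, Li and Yang (2023). They solve PIMMST under the weighted bottleneck Hamming distance in $O(m\log m)$ time, also with capacities or with a prescribed value of the optimal tree. Their method is a binary search with a linear-time feasibility test. Under the Chebyshev distance, Dong and Li (2027) obtain $O(mn\log(mn))$ time. We quote this bound from Table 1 of Dong, Li and Kong (2026), which records both results as the current ones.

In this paper, we obtain the following deterministic bounds. All of them allow capacities, forbidden edges and a restriction on the value of the optimal tree.

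| Objective | Previous bound | This paper |
|---|---|---|
| Weighted bottleneck Hamming distance | $O(m\log m)$ | $O(m)$, Theorem 1 |
| Chebyshev distance | $O(mn\log(mn))$ | $O(m)$, also weighted, Corollary 1 |
| Any bottleneck cost satisfying Definition 1 and Assumption 1 | none known to us | $O(m)$, Theorem 2 |

The optimal value turns out to be the first time at which a nondecreasing function reaches a nonincreasing one. Each function is built from at most $m$ curves, and we repeatedly discard a constant fraction of the curves. For general costs, two curves of the same kind may cross arbitrarily often, so pruning rules that compare slopes do not apply. The main difficulty arises when one function has far more curves than the other, and Lemma 5 resolves it.

Several ingredients are classical. We use linear-time selection (Blum et al. 1973), bottleneck duality (Edmonds and Fulkerson 1970), and Camerini's method of deletion and contraction. Pairing increasing with decreasing curves and taking two successive medians adapts Megiddo's (1984) technique for lines. The backtracking in Lemma 5 was suggested by the noisy binary search of Feige et al. (1994). When both functions are plain maxima of their curves, the crossing time is a saddle value of a matrix. This relates our problem to strict saddlepoint search, which Dallant (2026) solved in deterministic linear time. We do not use that result, and our functions involve all cuts of a graph.

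The paper is organized as follows. Sect. 2 defines the problem and develops the common tools. Sect. 3 treats the weighted bottleneck Hamming distance, and Sect. 4 treats general bottleneck costs. Sect. 5 concludes.

## 2 Preliminary

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and $m$ edges. The value of a spanning tree $T$ under weights $w$ is $w(T)=\max_{e\in T}w(e)$, and $T$ is *min–max* if its value is minimum. Comparisons and arithmetic operations take unit time. We write $\operatorname{med}$ for the middle one of three numbers, and put $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. A *median* of a list is an entry $s$ such that at least half of the entries are $\le s$ and at least half are $\ge s$. An entry of any given rank can be found in linear time (Blum et al. 1973).

**Definition 1** An instance of PIMMST with a *bottleneck cost* consists of $G$, $w$, sets $F,X\subseteq E$, a nonempty closed interval $K\subseteq\mathbb R$, and functions $\varphi_e:\mathbb R\to[0,\infty]$ for $e\in E$. We require that $\varphi_e(w(e))=0$ and that $\{x:\varphi_e(x)\le t\}$ is a closed interval for each real $t\ge0$. A spanning tree $T$ is *admissible* if $F\subseteq T\subseteq E\setminus X$. The goal is to find $w^*$ such that

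1. some admissible tree $T$ is min–max in $G$ under $w^*$, and $w^*(T)\in K$;
2. subject to this, the cost $\max_{e\in E}\varphi_e(w^*(e))$ is minimum.

A vector is *feasible* if it satisfies condition 1 and has finite cost. The optimal value is denoted by $t^*$, with $t^*=\infty$ for an infeasible instance.

The usual PIMMST has $X=\emptyset$ and $K=\mathbb R$. The variant with a prescribed tree value has $K=\{r^*\}$. Given $c(e)>0$ and capacities $l(e),u(e)\in[0,\infty]$, set $\varphi_e=\infty$ outside $[w(e)-l(e),\,w(e)+u(e)]$. Inside this interval,

- $\varphi_e(x)=c(e)$ for $x\ne w(e)$ gives the weighted bottleneck Hamming distance;
- $\varphi_e(x)=c(e)\,|x-w(e)|$ gives the weighted Chebyshev distance.

We assume that an admissible tree exists, which can be checked in $O(m)$ time. Choose $M\ge\max_e|w(e)|$ such that $K$ meets $[-M,M]$. Applying the nondecreasing map $x\mapsto\operatorname{med}(-M,x,M)$ to a feasible vector preserves condition 1 and raises no edge cost. Hence we may assume that $\varphi_e=\infty$ outside $[-M,M]$ and that $K=[r_1,r_2]\subseteq[-M,M]$.

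### 2.1 The optimal value as a crossing time

A *curve* is a bounded, right-continuous, monotone function $[0,\infty)\to\mathbb R$. It is *rising* if it is nondecreasing and *falling* if it is nonincreasing. Constants are both. For a rising curve $a$ and a falling curve $b$, define
$$\tau(a,b)=\min\{t\ge0: a(t)\ge b(t)\}\in[0,\infty].$$
Thus $a(t)\ge b(t)$ if and only if $t\ge\tau(a,b)$. In particular, whether $\tau(a,b)\le s$ is decided by evaluating both curves at $s$. For $s=\infty$ no evaluation is needed.

For each edge $e$, write
$$\{x:\varphi_e(x)\le t\}=[\,b_e(t),\,a_e(t)\,].$$
This interval is the intersection of the corresponding intervals for all $t'>t$. Hence $a_e$ is a rising curve and $b_e$ is a falling curve. Put
$$A(t)=\min\Big\{r_2,\ \min_{T}\max_{e\in T}a_e(t)\Big\},\qquad B(t)=\max\Big\{r_1,\ \min_{T\text{ admissible}}\max_{e\in T}b_e(t)\Big\},\tag{1}$$
where $T$ ranges over all spanning trees in the first formula. The next lemma extends the feasibility tests of Dong, Li and Yang (2023, Theorems 4 and 7).

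**Lemma 1** *We have $t^*=\tau(A,B)$. If $t^*<\infty$, then an optimal solution is*
$$w^*(e)=\operatorname{med}\big(b_e(t^*),\,B(t^*),\,a_e(t^*)\big).\tag{2}$$

*Proof* Let $w'$ be feasible with cost at most $t$, and let $r\in K$ be its min–max value. Then $b_e(t)\le w'(e)\le a_e(t)$ for all $e$. Some admissible tree has value $r$, so $B(t)\le r$. Every spanning tree has value at least $r$, so $A(t)\ge r$. Thus $A(t)\ge B(t)$.

Conversely, suppose that $A(t)\ge B(t)$, and let $r=B(t)$. Then $r\in K$. The vector $w'(e)=\operatorname{med}(b_e(t),r,a_e(t))$ costs at most $t$. Some admissible tree has $b_e(t)\le r$ on all its edges, so its value under $w'$ is at most $r$. Every spanning tree has an edge with $a_e(t)\ge r$, so its value is at least $r$. Hence $w'$ is feasible. □

### 2.2 Composite curves

We need a representation of $A$ and $B$ that survives pruning. Let $\Gamma$ be a connected multigraph, loops allowed, and let $J$ be the disjoint union of $E(\Gamma)$ and a set $Z$. For $S\subseteq J$, define
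$$h_{\Gamma,Z}(S)=\begin{cases}1,& S\cap Z\neq\emptyset\text{ or }\Gamma-S\text{ is disconnected},\\0,&\text{otherwise.}\end{cases}$$
A *rule* on $J$ is a function $h_{\Gamma,Z}$, a constant Boolean function, or the dual $h^d(S)=1-h(J\setminus S)$ of one of these. Rules are monotone Boolean functions whose variables are the elements of $J$.

Fixing some variables to 1 and others to 0 gives a rule on the remaining variables, and it can be constructed in $O(|J|+1)$ time. Indeed, consider $h_{\Gamma,Z}$. If the variables fixed to 1 already give value 1, the result is constant. Otherwise, delete the edges fixed to 1, contract the edges fixed to 0, and remove the fixed variables from $Z$. The graph stays connected, so its number of vertices exceeds its number of edges by at most one. For a dual rule, exchange 0 and 1.

For $x\in[-\infty,\infty]^J$, put
$$h[x]=\max_{S:\,h(S)=1}\ \min_{i\in S}x_i .$$
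Fixing $i$ to 1 or 0 has the same effect as setting $x_i=+\infty$ or $-\infty$, respectively. For real $y$, monotonicity gives
$$h[x]\ge y\iff h(\{i:x_i\ge y\})=1,\qquad h[x]>y\iff h(\{i:x_i>y\})=1.\tag{3}$$
It follows that $-h[x]=h^d[-x]$.

**Definition 2** A *composite* is a curve represented as
$$H(t)=\operatorname{med}\big(y^-,\ h[(g_i(t))_{i\in J}],\ y^+\big),$$
where $h$ is a rule, $y^-\le y^+$ are real, and the curves $g_i$ are all rising or all falling. The $g_i$ are its *members*, distinguished by their indices. Its *size* is $|H|=|J|$.

By (3), the curve $A$ in (1) is a composite with rule $h_{G,\emptyset}$, members $a_e$, and bounds $-M,r_2$. A set meets every admissible tree exactly when it meets $F$ or disconnects $(G-X)/F$. So $B$ is a composite with rule $h_{(G-X)/F,\,F}$, members $b_e$ for $e\notin X$, and bounds $r_1,M$. Both have size at most $m$.

The negative of a composite is a composite, and
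$$\tau(A,B)=\tau(-B,-A).\tag{4}$$
This lets us exchange the roles of the two curves.

**Lemma 2** *Let $H$ be a composite of size $k$, and let $y$ be real. Suppose that each member $g$ can be evaluated in constant time, and likewise $\tau(y,g)$ if $H$ is falling. Then each of the following takes $O(k+1)$ time.*

1. *Evaluating $H(t)$.*
2. *Computing $\tau(y,H)$, if $H$ is falling.*
3. *Given a set $D$ of members, constructing a composite on the other $k-|D|$ members that equals $H$ at every $t$ where $H(t)\le y\le g(t)$ for all $g\in D$. The same holds with both inequalities reversed.*

*Proof* (1) We compute $h[x]$ by Camerini's method. Let $S$ index $\lceil k/2\rceil$ largest entries, and let $x_i$ be a smallest of them. If $h(S)=0$, every set of value 1 contains an index outside $S$, so fixing $S$ to 1 does not change $h[x]$. If $h(S)=1$, then $h[x]=\max\{x_i,h'[x]\}$, where $h'$ is obtained by fixing $i$ and $J\setminus S$ to 0. In both cases at most $k/2$ variables remain. The total time is $O(k+1)$.

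(2) The answer is 0 if $y\ge y^+$, and it is $\infty$ if $y<y^-$. Otherwise, put $x_i=\tau(y,g_i)$. Since $g_i(t)>y$ if and only if $x_i>t$, (3) shows that $H(t)>y$ if and only if $h[x]>t$. The answer is therefore $\max\{0,h[x]\}$.

(3) Fix $D$ to 1 and take the minimum of the resulting curve with $y$. The latter step just replaces each bound $y^\pm$ by $\min\{y,y^\pm\}$. Raising entries that are already at least $y$ does not change $\min\{y,h[x]\}$. So at the stated times the new curve equals $\min\{y,H(t)\}=H(t)$. For the reversed inequalities, fix $D$ to 0 and take the maximum with $y$. □

We call $(A',B',\beta)$ a *reduction* of $(A,B)$ if $\tau(A,B)=\min\{\beta,\tau(A',B')\}$.

**Lemma 3** *Let $A,A'$ be rising curves and $B,B'$ falling curves.*

1. *Let $0\le\alpha\le\beta\le\infty$, and suppose that $A(t)\ge B(t)$ is equivalent to $A'(t)\ge B'(t)$ for $t\in[\alpha,\beta)$. Then*
$$\operatorname{med}(\alpha,\tau(A,B),\beta)=\operatorname{med}(\alpha,\tau(A',B'),\beta).$$
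*If moreover $\tau(A,B)\le\beta$, and either $\alpha=0$ or $\alpha<\tau(A,B)$, then $(A',B',\beta)$ is a reduction.*
2. *Let $A$ be a composite, $D$ a set of its members, and $s\in[0,\infty]$. If $\tau(A,B)\le s\le\tau(a,B)$ for all $a\in D$, then fixing $D$ to 0 gives a reduction with $\beta=s$. If $\tau(a,B)\le s<\tau(A,B)$ for all $a\in D$, then fixing $D$ to 1 gives a reduction with $\beta=\infty$.*

*Proof* (1) Each side is the first point of $[\alpha,\beta)$ at which the common condition holds, or $\beta$ if there is none. Under the additional hypotheses, the left side is $\tau(A,B)$. Since $\alpha=0$ or this value exceeds $\alpha$, the right side is $\min\{\beta,\tau(A',B')\}$.

(2) By (3), the members affect the condition $A(t)\ge B(t)$ only through the set of those with $a(t)\ge B(t)$. In the first case this set avoids $D$ throughout $[0,s)$. In the second case it contains $D$ throughout $[s,\infty)$. Apply part 1 to the respective interval. □

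Our algorithms keep two composites $A,B$ and a number $R$, initially $\infty$, such that
$$t^*=\min\{R,\tau(A,B)\}.\tag{5}$$
To *apply* a reduction $(A',B',\beta)$ is to replace $(A,B,R)$ by $(A',B',\min\{R,\beta\})$. This preserves (5).

## 3 PIMMST under the weighted bottleneck Hamming distance

Under this distance, $a_e$ and $b_e$ equal $w(e)$ for $t<c(e)$. For $t\ge c(e)$, they equal $\min\{w(e)+u(e),M\}$ and $\max\{w(e)-l(e),-M\}$, respectively. So every member is constant apart from at most one jump, and Lemma 2 applies. We alternate between making members constant and discarding constant members.

**Algorithm 1** PIMMST under the weighted bottleneck Hamming distance

**Require:** An instance $(G,F,X,w,c,l,u,K)$.
**Ensure:** An optimal solution, or "Infeasible".

1. Construct $A,B$ by (1), and set $R:=\infty$.
2. While $|A|+|B|>0$, perform the following steps, skipping any whose list is empty.
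   - (a) Let $s$ be a median of the jump times of the nonconstant members of $A$ and $B$. If $\tau(A,B)\le s$, set $R:=\min\{R,s\}$ and replace each member with jump time $\ge s$ by its initial value. Otherwise, replace each member with jump time $\le s$ by its final value.
   - (b) Let $y$ be a median of the values of the constant members of $A$, and let $s:=\tau(y,B)$. If $\tau(A,B)\le s$, set $R:=\min\{R,s\}$ and fix to 0 the constant members of $A$ with value $\le y$. Otherwise, fix to 1 those with value $\ge y$.
   - (c) Perform step (b) on the pair $(-B,-A)$, and transform back.
3. Set $t^*:=\min\{R,\tau(A,B)\}$. Return (2), computed from the original curves, if $t^*<\infty$. Otherwise return "Infeasible".

**Theorem 1** *Algorithm 1 solves PIMMST under the weighted bottleneck Hamming distance in deterministic $O(m)$ time, for arbitrary capacities, forbidden set $X$ and closed interval $K$.*

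*Proof* Step (a) leaves both curves unchanged on $[0,s)$ in its first case and on $[s,\infty)$ in its second. By Lemma 3(1), it preserves (5).

In step (b), a constant $z\le y$ has $\tau(z,B)\ge s$, and a constant $z\ge y$ has $\tau(z,B)\le s$. So Lemma 3(2) applies. Step (c) is valid by (4). In Line 3 both curves are constant, so one comparison gives $\tau(A,B)$. Correctness now follows from (5) and Lemma 1.

Suppose that an iteration starts with $N$ members, of which $\nu$ are nonconstant. By Lemma 2, it takes $O(N)$ time. Step (a) leaves $\nu'\le\nu/2$ nonconstant members. Steps (b) and (c) then remove at least half of the constant members. The new number of members satisfies $N'\le(N+\nu')/2$, and therefore
$$N'+\nu'\le \tfrac12N+\tfrac34\nu\le\tfrac34(N+\nu).$$
Initially $N+\nu\le4m$, so the total time is $O(m)$. □

**Remark 1** Linear time is necessary even to decide whether $t^*=0$. Take a cycle with $F=\{f\}$, $w(f)=1$, all other weights in $\{0,1\}$, and $c\equiv1$. Under either distance, $t^*=0$ exactly when another edge has weight 1. If none does, a deterministic algorithm must read all of the other $m-1$ weights.

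## 4 PIMMST under general bottleneck costs

Algorithm 1 relies on each curve changing at only one time. Under the uncapacitated Chebyshev distance, by contrast, the candidate values $(w(f)-w(e))/(c(e)^{-1}+c(f)^{-1})$ depend on pairs of edges. We show that it suffices to examine $O(m)$ pairs.

Let $a$ be rising, $b$ falling, and $\tau=\tau(a,b)$. A *crossing level* of $a$ and $b$ is a real number $y$ such that
$$a(t)\le y\le b(t)\quad(t<\tau),\qquad b(t)\le y\le a(t)\quad(t\ge\tau).\tag{6}$$
One always exists. For $0<\tau<\infty$, the left limits satisfy $a(\tau-)\le b(\tau-)$, and $b(\tau)\le a(\tau)$. By monotonicity, $\max\{a(\tau-),b(\tau)\}$ satisfies (6). For $\tau=0$ take $b(0)$, and for $\tau=\infty$ take $\sup a$.

**Assumption 1** For edges $e,f$ and real numbers $t\ge0$ and $y$, the following can be computed in constant time:

1. $a_e(t)$ and $b_e(t)$;
2. $\tau(a_e,y)=\varphi_e(\max\{y,w(e)\})$ and $\tau(y,b_e)=\varphi_e(\min\{y,w(e)\})$;
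3. $\tau(a_e,b_f)$ and a crossing level of $a_e$ and $b_f$.

We make this assumption throughout the section. All members below are input curves or their negatives, and the three operations remain available after the exchange (4).

### 4.1 Two families of equal size

For a fixed falling curve $H$, call $\tau(a,H)$ the *threshold* of a rising member $a$.

**Definition 3** A *split of order $p$* for $H$ is a triple $(P,s,Q)$, where $s\in[0,\infty]$ and $P,Q$ are sets of $p$ rising members each. All thresholds in $P$ must be at most $s$, and all thresholds in $Q$ at least $s$. The two sets may overlap.

Given a split of order $p$ for $B$ among the members of $A$, we test whether $\tau(A,B)\le s$. Lemma 3(2) then removes $Q$ or $P$. The next lemma finds either a split or an interval that contains many thresholds and on which $H$ simplifies.

**Lemma 4** *Let $H$ be a falling composite of size $k\ge1$, let $S$ be a set of $k$ rising members, and let $p=\lceil k/8\rceil$. In $O(k)$ time we can find one of the following:*

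- *(i) a split $(P,s,Q)$ of order $p$ for $H$, with $P,Q\subseteq S$;*
- *(ii) numbers $0\le\alpha'\le\beta'\le\infty$, a composite $H'$ of size $\lfloor3k/4\rfloor$ that equals $H$ on $[\alpha',\beta')$, and a set $W'\subseteq S$ of $p$ members with $\tau(a,H)\in[\alpha',\beta']$ for all $a\in W'$.*

*Proof* Match $S$ arbitrarily with the members of $H$. For the $i$th pair, compute its crossing time $t_i$ and a crossing level $y_i$. Let $s$ be a median of the $t_i$. Let $y$ be a median of the $y_i$ with $t_i\ge s$, and let $z$ be a median of the $y_i$ with $t_i\le s$. Put $q=\lceil k/4\rceil$.

Among the pairs with $t_i\ge s$, at least $q$ have $y_i\le y$, and at least $q$ have $y_i\ge y$. Let $S_1$ consist of $q$ rising members from the former pairs, and $D_1$ of $q$ falling members from the latter. Similarly, among the pairs with $t_i\le s$, choose a set $S_2$ of $q$ rising members with $y_i\ge z$ and a set $D_2$ of $q$ falling members with $y_i\le z$. By (6),
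$$a(t)\le y\le b(t)\qquad(a\in S_1,\ b\in D_1,\ t<s),\tag{7}$$
$$b(t)\le z\le a(t)\qquad(a\in S_2,\ b\in D_2,\ t\ge s).\tag{8}$$

Using Lemma 2(2), compute
$$s_1=\min\{s,\tau(y,H)\},\qquad s_2=\max\{s,\tau(z,H)\}.$$
For $a\in S_1$ and $t<s_1$, we have $a(t)\le y<H(t)$. For $a\in S_2$ and $t\ge s_2$, we have $a(t)\ge z\ge H(t)$. Hence
$$\tau(a,H)\ge s_1\quad(a\in S_1),\qquad \tau(a,H)\le s_2\quad(a\in S_2).\tag{9}$$

On $[s_1,s)$ we have $H\le y$. By (7) and Lemma 2(3), removing $D_1$ gives a composite $H_1$ equal to $H$ on this interval. On $[s,s_2)$ we have $H>z$. By (8), removing $D_2$ gives a composite $H_2$ equal to $H$ there. Both have size $k-q=\lfloor3k/4\rfloor$.

Now test whether $\tau(a,H)\le s$ for each $a\in S_1\cup S_2$. This needs at most one evaluation of $H$.

- If at least $p$ members of $S_1$ pass, then (9) gives outcome (ii) with $[s_1,s]$ and $H_1$.
- If at least $p$ members of $S_2$ fail, then (9) gives outcome (ii) with $[s,s_2]$ and $H_2$.
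- Otherwise, at least $q-p+1$ members of $S_2$ pass and at least $q-p+1$ members of $S_1$ fail. Since $p=\lceil q/2\rceil$, we have $q-p+1\ge p$. This gives outcome (i).

Every step takes $O(k)$ time. □

### 4.2 Two families of very different sizes

When $|A|$ is much larger than $|B|$, Lemma 4 guarantees the removal of only $\Omega(|B|)$ members, whereas a comparison with $\tau(A,B)$ costs $O(|A|)$. We therefore collect many small splits without ever evaluating $A$, and merge them at the end.

Write $\theta(a)=\tau(a,B)$. The algorithm keeps a stack of *frames* $(\alpha,\beta,H,W)$, where $H$ is a falling composite and $W$ is a set of members of $A$. Each frame will satisfy
$$H=B\text{ on }[\alpha,\beta),\qquad \theta(a)\in[\alpha,\beta]\ \text{ for } a\in W,\qquad |W|\le|H|+1.\tag{10}$$
A frame also stores the values of $B$ at its finite endpoints. The set $W$ pays for backtracking: if later thresholds fall outside the frame, they form a split with $W$.

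**Algorithm 2** Finding a large split

**Require:** Composites $A,B$ with $|A|\ge\max\{1,38|B|\}$.
**Ensure:** A split for $B$ among the members of $A$.

1. Start with the root frame $(0,\infty,B,\emptyset)$. All members of $A$ are unused.
2. Let $(\alpha,\beta,H,W)$ be the top frame, let $k:=|H|$, and let $\pi(t):=\operatorname{med}(\alpha,t,\beta)$. If fewer than $3k+1$ members are unused, go to Line 5.
3. Take $3k+1$ unused members and mark them used. At the root, call all of them *middle*. At any other frame, call $a$ *low* if $\theta(a)\le\alpha$, *high* if $\theta(a)>\beta$, and *middle* otherwise.
4. Perform the first applicable step, and return to Line 2.
   - (a) If at least $k+1$ are low, let $P$ consist of $|W|$ of them. Record $(P,\alpha,W)$ and pop the frame.
   - (b) If at least $k+1$ are high, let $Q$ consist of $|W|$ of them. Record $(W,\beta,Q)$ and pop the frame.
   - (c) If $k=0$, let $a$ be the one member taken. Record $(\{a\},\pi(\tau(a,H)),\{a\})$.
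   - (d) Apply Lemma 4 to $H$ and $k$ middle members. In outcome (i), record $(P,\pi(s),Q)$. In outcome (ii), push $(\pi(\alpha'),\pi(\beta'),H',W')$.
5. Let $(P_j,s_j,Q_j)$ be the recorded triples. Let $s$ be a median of the list in which each $s_j$ is repeated $|P_j|$ times. Put $P:=\bigcup_{s_j\le s}P_j$ and $Q:=\bigcup_{s_j\ge s}Q_j$. Trim the larger set to the size of the smaller, and return $(P,s,Q)$.

**Lemma 5** *If $|A|\ge\max\{1,38|B|\}$, then Algorithm 2 returns a split for $B$ of order at least $|A|/192$ in $O(|A|)$ time.*

*Proof* Call one execution of Lines 3 and 4 a *round*.

*Validity.* The root satisfies (10) and is never popped. Suppose that the top frame satisfies (10). Then steps (a) and (b) are well defined and record splits for $B$. If neither applies, at least $k+1$ members are middle.

A middle member has $\theta(a)\in[\alpha,\beta]$. Applying Lemma 3(1) to $(a,B)$ and $(a,H)$ gives
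$$\theta(a)=\pi(\tau(a,H)).\tag{11}$$
Since $\pi$ is nondecreasing, the triples recorded in (c) and (d) are splits for $B$.

Consider a pushed frame. The interval $[\pi(\alpha'),\pi(\beta'))$ is contained in $[\alpha,\beta)\cap[\alpha',\beta')$, where $H'=H=B$. By (11), $\theta(a)\in[\pi(\alpha'),\pi(\beta')]$ for $a\in W'$. Also, $\lceil k/8\rceil\le\lfloor3k/4\rfloor+1$. So (10) is preserved.

*Running time.* The stored values of $B$ allow each member to be classified in constant time. In step (c), $H$ is constant, so Assumption 1 gives $\tau(a,H)$. A finite endpoint of a pushed frame either equals $\beta$, where $B$ is known, or lies in $[\alpha,\beta)$, where $B$ is found by evaluating $H$. Thus a round takes $O(k+1)$ time and uses $3k+1$ new members. All rounds together take $O(|A|)$ time.

Each set $W$ enters at most one recorded split, namely when its frame is popped, and a round that pushes records nothing. Hence different recorded splits have no member in common. The sum $\sigma$ of their orders is at most $|A|$, so Line 5 also takes $O(|A|)$ time.

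*Order of the split.* We divide the members of $A$ into four groups.

- A round that records a split in (c) or (d) uses at most 32 times its order. This is clear for $k=0$, and for $k\ge1$ we have $3k+1\le4k\le32\lceil k/8\rceil$.
- Pair each round that pops a frame with the round that pushed it. If the pushing round had parameter $k\ge1$, the popping round has parameter at most $k-1$. Together they use at most $6k$ members and record a split of order $\lceil k/8\rceil$. So they use at most 48 times its order.
- The remaining rounds pushed the frames that are still on the stack. Their parameters are positive and are bounded by $|B|,\ \frac34|B|,\ (\frac34)^2|B|,\dots$. They use at most $4|B|\sum_{j\ge0}(3/4)^j=16|B|$ members.
- At most $3|B|$ members remain unused.

Therefore
$$|A|\le48\sigma+19|B|\le48\sigma+\tfrac12|A|,$$
and $\sigma\ge|A|/96$. By disjointness and the choice of $s$, both unions in Line 5 have at least $\sigma/2\ge|A|/192$ members. All thresholds in the first are at most $s$, and all thresholds in the second are at least $s$. □

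### 4.3 The linear-time algorithm

**Algorithm 3** PIMMST under a bottleneck cost

**Require:** An instance of Definition 1 satisfying Assumption 1.
**Ensure:** An optimal solution, or "Infeasible".

1. Construct $A,B$ by (1), and set $R:=\infty$.
2. While $|A|+|B|>0$, perform the following steps.
   - (a) If $|A|<|B|$, replace $(A,B)$ by $(-B,-A)$.
   - (b) If $|A|\ge38|B|$, run Algorithm 2. Otherwise, apply Lemma 4 to $B$ and any $|B|$ members of $A$.
   - (c) If the result is a split $(P,s,Q)$, apply Lemma 3(2) at $s$. Use $D=Q$ if $\tau(A,B)\le s$, and $D=P$ otherwise.
   - (d) If the result is outcome (ii), compare $\tau(A,B)$ with $\alpha'$ and $\beta'$. If $\tau(A,B)\le\alpha'$, apply Lemma 3(2) with $D=W'$ and $s=\alpha'$. If $\tau(A,B)>\beta'$, apply it with $D=W'$ and $s=\beta'$. Otherwise, apply the reduction $(A,H',\beta')$.
3. Finish as in Line 3 of Algorithm 1.

**Theorem 2** *Algorithm 3 solves every instance of Definition 1 that satisfies Assumption 1 in deterministic $O(m)$ time.*

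*Proof* Step (a) preserves (5) by (4). The hypotheses of Lemma 3(2) in steps (c) and (d) follow from Definition 3 and Lemma 4. In the last case of (d), we have $\alpha'<\tau(A,B)\le\beta'$ and $H'=B$ on $[\alpha',\beta')$. So $(A,H',\beta')$ is a reduction by Lemma 3(1). Thus (5) always holds, and Lemma 1 gives correctness.

Let $N=|A|+|B|$ at the start of an iteration. By Lemmas 2, 4 and 5, the iteration takes $O(N)$ time. After step (a) we have $|A|\ge N/2$.

If $|A|\ge38|B|$, the iteration removes at least $|A|/192\ge N/384$ members. Otherwise $|B|>N/39$, and it removes $\lceil|B|/8\rceil$ members of $A$ or $\lceil|B|/4\rceil$ members of $B$. Either number is at least $N/312$.

So each iteration multiplies $N$ by at most $383/384$. Initially $N\le2m$, and summing the geometric series gives $O(m)$ time. □

**Corollary 1** *PIMMST can be solved in deterministic $O(m)$ time if each cost function in Definition 1 is given explicitly by a bounded number of linear pieces, with jumps and the value $\infty$ allowed. In particular, this holds under the weighted Chebyshev distance, for arbitrary capacities, forbidden set $X$ and closed interval $K$.*

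*Proof* Inverting the two monotone branches of $\varphi_e$ gives $a_e$ and $b_e$ as piecewise linear curves with a bounded number of pieces. Their values and left limits take constant time to compute. The crossing time of two such curves is found by solving one linear inequality on each of a bounded number of intervals. The formula following (6) then gives a crossing level. Hence Assumption 1 holds. □

**Remark 2** The corollary allows different prices for increases and decreases, fixed charges combined with proportional charges, and different kinds of cost on different edges. We have not optimized the constants in Algorithm 3. Algorithm 1 is the simpler choice for the Hamming distance.

## 5 Conclusion

We have shown that PIMMST takes $\Theta(m)$ deterministic time under both the weighted bottleneck Hamming distance and the weighted Chebyshev distance. This improves the previous bounds of $O(m\log m)$ and $O(mn\log(mn))$, and it matches the time needed to find a min–max spanning tree. The upper bound extends to every bottleneck cost satisfying Definition 1 and Assumption 1, together with capacities, forbidden edges and a restriction on the optimal tree value. The method does not cover sum-type costs, since their budget cannot be imposed on each edge separately.
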